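# Learning to Explore from Randomly Perturbed Data Sources

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline data from a few randomly perturbed Markov decision processes (MDPs) are known to yield a good policy for their mean. Offline meta reinforcement learning (RL) asks for more: the data should teach an agent how to explore a new source and adapt to it. For nonparametric source distributions, existing guarantees need exponentially many sources. We show that, under independent perturbations, this cost disappears once the learner may use polynomially more episodes than its competitor. Our algorithm, HetAdapt, matches up to $\varepsilon$ every agent that knows the source distribution and adapts for $T$ episodes. With horizon $H$ and $A$ actions, it needs collective coverage by $O(\kappa T^2H^5\log A/\varepsilon^3)$ sources and $O(T^4H^5\log A/\varepsilon^3)$ episodes, where $\kappa$ measures the $\chi^2$ size of the perturbations. Neither bound otherwise depends on the number of states, and the perturbation laws are arbitrary. The extra episodes are necessary: for every $\gamma>0$, a learner with $T^{2-\gamma}$ episodes needs $\exp(T^{\Omega(1)})$ sources, even when $\kappa\le3$. The linear dependence on $\kappa$ is also optimal.

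## 1 Introduction

Offline RL data often come from many related environments, such as different hospitals or different users of a dialogue system. Anonymous (n.d.) and Shi et al. (2023) model these sources as random perturbations of a target MDP. They prove that the target can be learned from a number of sources that is only logarithmic in the number of states.

Learning the target is the first half of offline meta-RL (Mitchell et al., 2021; Dorfman et al., 2021). In the second half, called meta-testing or personalization, the agent meets a new source and has a few episodes in which to adapt. Anonymous (n.d., Appendix A.2) leaves guarantees for this step as an open direction. The target does not contain the required information, because a mean does not say which experiments are worth running. An agent that knows the whole source distribution can explore Bayes-optimally (Duff, 2002), sometimes solving a new source while visiting very few of its states. This work asks how many sources it takes to learn such behavior. The results are as follows.

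- **Exploration can be learned from polynomially many sources.** Whatever value an agent that knows the source distribution reaches in $T$ episodes, HetAdapt nearly reaches in polynomially many (Theorems 3 and 4). No parametric form, smoothness, separation or reset access is assumed.

- **Extra episodes are what make this possible.** With $T^{2-\gamma}$ episodes, the number of sources must be exponential in a power of $T$ (Theorem 1). With order $T^4\log A$ episodes, order $T^2\log A$ sources suffice on the same instances.

- **Source diversity is governed by the size of the perturbations.** The dependence on $\kappa$ is linear, and no fixed polynomial episode budget allows a smaller power (Theorem 2).

The results are statistical, and HetAdapt plans in exponential time. The best exponent for the episode budget is only located between 2 and 4.

**Related Works.** The closest results bound the number of training tasks needed for near Bayes-optimal behavior. The bound of Tamar et al. (2022) raises a likelihood ratio between tasks to a power proportional to $TH$. That ratio is an upper bound on $\kappa$, which enters our bound linearly. The bound of Rimon et al. (2022) is exponential in the dimension of the task parameter. Both works allow dependent perturbations and use no extra episodes. Theorem 1 and Proposition 1 show that either feature rules out a guarantee like ours. For product distributions, Guo et al. (2021) give polynomial bounds under small supports or a monotonicity condition, neither of which applies to general random transition vectors. Appendix A.1 gives further references and credits the tools we use.

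## 2 Problem Formulation

**Preliminaries of RL.** All MDPs share a horizon $H$, a set of $S$ states, a set of $A\ge2$ actions and an initial state. A triple $x=(h,s,a)$ is called a *row*. An MDP assigns to each row a deterministic reward $r_x\in[0,1]$ and a next-state distribution $\theta_x$. Since a row includes its step, an episode takes each row at most once.

### 2.1 The Learning Target and Offline Datasets

**Multiple Data Sources.** The sources $\mathcal M_1,\dots,\mathcal M_L$ and a new source $\mathcal M_0$ are drawn independently from an unknown distribution $g$. For each step $h$, dataset $\mathcal D_l$ contains $K$ rows drawn independently from an unknown distribution $d_{h,l}$. Each comes with its reward and an independent next state from $\mathcal M_l$. The distributions $d_{h,l}$ may differ across sources but do not depend on the realized MDPs.

**The Adaptation Task.** A *$T$-episode agent* $\pi$ plays $T$ episodes in $\mathcal M_0$ and then one evaluation episode, and may use its whole history throughout. Let $J(\pi)$ be its expected evaluation return, averaged over $\mathcal M_0\sim g$. Let $J_T^*$ be the maximum of $J$ over these agents, attained by some $\pi^*$ that depends on $g$.

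A learner $\hat\pi$ sees the datasets instead of $g$, and plays at most $T'$ episodes before its evaluation. Its performance is measured by

$$\mathrm{Gap}_T(\hat\pi):=J_T^*-\mathbb E_{\mathcal D}[J(\hat\pi)].$$

### 2.2 The Task–Source Relationship

We use the perturbation model of Anonymous (n.d.).

**Assumption 1** (Independent Perturbations). *Under $g$, all rewards $r_x$ and transition vectors $\theta_x$ are mutually independent.*

The target MDP has rewards $\mathbb E[r_x]$ and transitions $P_x:=\mathbb E[\theta_x]$. Under Assumption 1, $J_0^*$ is the optimal value of the target, so learning the target is the case $T=0$. From now on $T\ge1$.

The size of the perturbations is measured by

$$\kappa:=\max_x\sum_{z:P_x(z)>0}\frac{\mathbb E[\theta_x(z)^2]}{P_x(z)}=1+\max_x\mathbb E\big[\chi^2(\theta_x\,\|\,P_x)\big].$$

It always satisfies

$$\kappa\le\max_x\sum_z\operatorname{ess\,sup}\theta_x(z)\le S.\tag{1}$$

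In particular, $\kappa\le b$ if each row of the target has at most $b$ successors. Also $\kappa\le b$ if perturbations increase transition probabilities by a factor of at most $b$.

**Miscellaneous.** We write $D:=(T+1)H$ and $\Lambda:=D\log(2A)$. Logarithms are natural.

## 3 The HetAdapt Algorithm

HetAdapt has positive integer parameters $m,G,N,R$. Set $n:=(T+1)m$ and $\eta:=\min\{1,\sqrt{2\Lambda/m}\}$.

**Technical Challenges.** A Bayes-optimal agent predicts the next outcome of a row from all its earlier outcomes. After many visits, this is a regression problem with exponentially many inputs. One could instead sample the row repeatedly in $\mathcal M_0$ until the prior no longer matters. However, a row may have been reached by chance, with no known way back.

HetAdapt switches between these approaches at the second visit. From the sources it learns only how to condition on a single outcome. An agent that is likely to return to one of the few rows it has already seen provides a way to sample those rows again.

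**Pools from the Sources.** A row $x$ is *covered* if at least $m(G+1)$ datasets each contain at least $N+n+1$ samples of it. Take the first $m(G+1)$ such datasets.

- The first $m$ of them each contribute one reward and next state $(r,z)$. These form the *first-visit pool* of $x$.
- The others are split into $m$ groups of size $G$. For each state $z$, select one source from each group, with probability proportional to the number of times $z$ occurs in its first $N$ samples of $x$. Its following $n+1$ next states form an entry $(z',Y)$, where $Y$ is a $(T+1)\times m$ table. If all counts in the group are zero, the entry is $\bot$. These $m$ entries form the *second-visit pool* of $(x,z)$.

**The Ideal Game.** The planner is designed for a game of $T+1$ rounds, each an episode in $\mathcal M_0$. Every row has a hidden $(T+1)\times m$ table $Y_x$ of additional independent draws from $\theta_x$. The player's *record* $\omega$ holds the current round, step and state, the reward collected in round $T+1$, and a label for every row. All rows start as new.

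- Taking a *new* row yields a reward and next state $(r,z)$. The row becomes *seen*, with label $(r,z)$.
- Taking a *seen* row yields a next state $z'$ and reveals $Y_x$. The row becomes *open*, with label $(r,Y_x)$.
- Taking an *open* row yields a next state.

All next states are fresh draws from $\theta_x$. Taking an uncovered row stops the game with score zero. Otherwise the score is the return of round $T+1$.

**Planning with Geometric Means.** Let $\omega^{a,i}$ be the record that follows $\omega$ when action $a$ has its $i$-th stored outcome. For a new row, this is entry $i$ of its first-visit pool. For a row seen with $z$, it is entry $i$ of the second-visit pool of $(x,z)$. For an open row in round $t$, it is $Y_x[t,i]$. An entry $\bot$ stops the game with score zero. Define

$$W(\omega):=1+\eta\,\frac{\text{score}}{H}\ \text{ if the game is over},\qquad W(\omega):=\max_a\Big(\prod_{i=1}^mW(\omega^{a,i})\Big)^{1/m}\ \text{ otherwise}.\tag{2}$$

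The *planner* takes a maximizing action, with ties broken in a fixed order.

**Rehearsals.** The real environment does not reveal tables. HetAdapt fills them by playing each round $R$ times and keeping one play at random.

**Algorithm 1** HetAdapt

1. Build the pools. Let $\omega$ be the initial record, and give each row an empty buffer.
2. For $t=1,\dots,T+1$:
   - Draw $e_t$ uniformly from $[R]$.
   - Play $R$ episodes with the planner, each updating its own copy of $\omega$. When an episode takes a seen row:
     - if the row's buffer has $n$ entries, use it as the row's table and continue;
     - otherwise, append the observed next state to the buffer and *abort* the episode.
   - Replace $\omega$ by the copy from episode $e_t$. Give up if that episode was aborted or stopped.
3. The evaluation episode is episode $e_{T+1}$ of round $T+1$. Later episodes need not be played.

After aborting, stopping or giving up, the remaining actions are arbitrary. Fewer than $(T+1)R$ episodes precede the evaluation.

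**Remark 1.** The geometric mean in (2) takes the place of a pessimistic penalty. It allows a moment bound with no union bound over states or histories.

## 4 Theoretical Analysis

### 4.1 Lower Bounds

In both theorems, the learner may be given the complete MDPs $\mathcal M_1,\dots,\mathcal M_L$. Each family consists of distributions on common state and action spaces that satisfy Assumption 1.

**Theorem 1** (Lower Bound; Extra Episodes). *For every $\gamma\in(0,1)$ there are $H$ and $c_0>0$ such that the following holds for infinitely many $T$. There is a family with $\kappa\le3$ and $S,A\le T^2$ on which every learner with*

$$T'\le T^{2-\gamma}\quad\text{and}\quad L\le\exp(T^{c_0})$$

*has worst-case $\mathrm{Gap}_T\ge1/2$.*

**Theorem 2** (Lower Bound; Perturbation Size). *For every integer $p\ge1$ there is $H$ such that the following holds for infinitely many $T$ and every integer $\kappa_0\ge2$. There is a family with $\kappa\le\kappa_0$, $A\le\mathrm{poly}(T)$ and $S\le\kappa_0\,\mathrm{poly}(T)$ on which every learner with*

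$$T'\le T^p\quad\text{and}\quad L\le\kappa_0/T^{p+1}$$

*has worst-case $\mathrm{Gap}_T\ge1/2$.*

Take $\kappa_0$ to be a large power of $T$. Theorem 2 then excludes any guarantee with $\mathrm{poly}(T,H,\log A)$ episodes and $\kappa^{1-\gamma}\mathrm{poly}(T,H,\log A)$ sources.

### 4.2 Arbitrary Coverage

The main result compares HetAdapt with any agent, and charges for coverage only along that agent's own trajectories.

**Theorem 3** (HetAdapt). *Let Assumption 1 hold. For a $T$-episode agent $\pi$, let $\Delta(\pi)$ be the probability, over the datasets and an independent run of $\pi$, that the run takes an uncovered row. Then HetAdapt satisfies*

$$J(\pi)-\mathbb E[J(\hat\pi)]\le H\left(\sqrt{\frac{2\Lambda}{m}}+\frac{2D(\kappa+S/N)}{G}+\frac{THn}{R}+\Delta(\pi)\right).$$

The four terms come from planning with samples, conditioning on one outcome, rehearsing, and missing coverage.

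### 4.3 Collectively Good Coverage

Let $d^*(x)$ be the expected number of times $\pi^*$ takes row $x$, divided by $T+1$. The next assumption is the collective coverage condition of Anonymous (n.d.), applied to the best adaptive agent.

**Assumption 2** (Collective Coverage). *For every row $x=(h,s,a)$, at least $L^\dagger$ sources satisfy $d^*(x)\le C^\dagger d_{h,l}(x)$.*

**Theorem 4** (HetAdapt; Collective Coverage). *Let Assumptions 1 and 2 hold. Fix $\varepsilon\in(0,H]$ and $N\ge1$, and set*

$$\alpha=\frac{\varepsilon}{5H},\qquad m=\Big\lceil\frac{2\Lambda}{\alpha^2}\Big\rceil,\qquad G=\Big\lceil\frac{2D(\kappa+S/N)}{\alpha}\Big\rceil,\qquad R=\Big\lceil\frac{THn}{\alpha}\Big\rceil.$$

*If $L^\dagger\ge2m(G+1)$ and $K\ge8C^\dagger SAD(N+n+1)/\alpha$, then $\mathrm{Gap}_T(\hat\pi)\le\varepsilon$. For $N=S$, the required source diversity and episode budget are*

$$L^\dagger=O\Big(\frac{\kappa\,T^2H^5\log A}{\varepsilon^3}\Big),\qquad T'=O\Big(\frac{T^4H^5\log A}{\varepsilon^3}\Big).$$

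Any known upper bound can replace $\kappa$. Apart from its effect on $\kappa$, the number of states is paid for only in offline samples. In particular, suppose that knowing $g$ lets an agent come within $\varepsilon$ of the new source's own optimal value, on average, in $T$ episodes. Then HetAdapt comes within $2\varepsilon$ in $T'$ episodes, however large the state space is.

## 5 Extension to Cumulative Reward and Further Limits

Theorem 4 also controls the cumulative objective of Bayes-adaptive RL.

**Corollary 1.** *Under the conditions of Theorem 4, let HetAdapt repeat its evaluation policy until the end of a deployment of at least $HT'/\varepsilon$ episodes. Its expected average return is at least that of any agent over $T+1$ episodes, minus $2\varepsilon$.*

*Proof.* Any agent has expected return at most $J^*_{t-1}\le J_T^*$ in episode $t\le T+1$. With its record and buffers frozen, the evaluation policy earns at least $J_T^*-\varepsilon$ per episode in expectation. The first $T'$ episodes lower the average by at most $\varepsilon$. ∎

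Two requirements separate adaptation from learning the target. For the target, independence across steps is enough (Shi et al., 2023), and the number of sources involves no adaptation budget.

**Proposition 1.** *Let $H=1$. In each case below there is a family on which every learner has worst-case $\mathrm{Gap}_T\ge1/2$.*

*(a) Rewards may be dependent across actions, $A=T+2^T$, and $L+T'+1\le2^T/4$.*

*(b) Assumption 1 holds, $\kappa=1$, $T\ge3$, $A=5T(T'+1)$, and $L\le T/45$.*

## 6 Conclusions

Independently perturbed sources can teach an agent how to explore. Polynomially many of them suffice to match Bayes-optimal adaptation with polynomially more episodes, for arbitrary perturbation laws. The guarantee fails without the extra episodes or without independence, and its linear dependence on $\kappa$ cannot be improved.

## References

Agapiou, S., Papaspiliopoulos, O., Sanz-Alonso, D., & Stuart, A. M. (2017). Importance sampling: Intrinsic dimension and computational cost. *Statistical Science*, 32(3).

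Anonymous (n.d.). Offline reinforcement learning from randomly perturbed data sources. Manuscript under double-blind review.

Dorfman, R., Shenfeld, I., & Tamar, A. (2021). Offline meta reinforcement learning: Identifiability challenges and effective data collection strategies. *NeurIPS*.

Duff, M. O. (2002). *Optimal learning: Computational procedures for Bayes-adaptive Markov decision processes*. PhD thesis, University of Massachusetts Amherst.

Guo, C., Huang, Z., Tang, Z. G., & Zhang, X. (2021). Generalizing complex hypotheses on product distributions: Auctions, prophet inequalities, and Pandora's problem. *COLT*. arXiv:1911.11936.

Kearns, M., Mansour, Y., & Ng, A. Y. (2002). A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Machine Learning*, 49.

Kearns, M. & Singh, S. (2002). Near-optimal reinforcement learning in polynomial time. *Machine Learning*, 49.

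Mitchell, E., Rafailov, R., Peng, X. B., Levine, S., & Finn, C. (2021). Offline meta-reinforcement learning with advantage weighting. *ICML*.

Mutti, M. & Tamar, A. (2024). Test-time regret minimization in meta reinforcement learning. *ICML*. arXiv:2406.02282.

Rimon, Z., Tamar, A., & Adler, G. (2022). Meta reinforcement learning with finite training tasks: A density estimation approach. *NeurIPS*. arXiv:2206.10716.

Rubin, D. B. (1988). Using the SIR algorithm to simulate posterior distributions. *Bayesian Statistics 3*.

Shi, C., Xiong, W., Shen, C., & Yang, J. (2023). Provably efficient offline reinforcement learning with perturbed data sources. *ICML*. arXiv:2306.08364.

Simchowitz, M., Tosh, C., Krishnamurthy, A., Hsu, D., Lykouris, T., Dudík, M., & Schapire, R. E. (2021). Bayesian decision-making under misspecified priors with applications to meta-learning. *NeurIPS*. arXiv:2107.01509.

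Sleator, D. D. & Tarjan, R. E. (1985). Amortized efficiency of list update and paging rules. *Communications of the ACM*, 28(2).

Tamar, A., Soudry, D., & Zisselman, E. (2022). Regularization guarantees generalization in Bayesian reinforcement learning through algorithmic stability. *AAAI*.

Waudby-Smith, I. & Ramdas, A. (2024). Estimating means of bounded random variables by betting. *Journal of the Royal Statistical Society, Series B*, 86(1).

Ye, H., Chen, X., Wang, L., & Du, S. S. (2023). On the power of pre-training for generalization in RL: Provable benefits and hardness. *ICML*. arXiv:2210.10464.

## A Additional Discussions

### A.1 Related Works

**Meta-RL Theory.** Simchowitz et al. (2021) bound the cost of a misspecified prior by its total variation error, and estimate Beta and Gaussian priors. HetAdapt does not estimate $g$ in total variation. Ye et al. (2023) bound fine-tuning regret through a covering complexity of the task distribution. Mutti & Tamar (2024) treat finite sets of separated tasks.

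**Tools.** Giving the learner more resources than its competitor follows Sleator & Tarjan (1985). Recombining rows from different sources follows the product empirical distribution of Guo et al. (2021). The sampled look-ahead comes from Kearns et al. (2002), and the products in (2) are related to the betting method of Waudby-Smith & Ramdas (2024). The second-visit pools use importance resampling (Rubin, 1988), whose bias is known to be controlled by a second moment (Agapiou et al., 2017). Counting aborted episodes resembles the known-state argument of Kearns & Singh (2002). The versions we need are proved below.

### A.2 Future Works

It remains open to determine the episode exponent between 2 and 4, and the power of $T$ in the source requirement between 1 and 2. Efficient planning is also open. So are time-homogeneous sources, where a row can recur within an episode and the rehearsal argument does not apply.

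## B Lower Bound Analysis

### B.1 Keyed Rows

Both main constructions use nested gadgets called *locks*. The only reward is a unit reward at the exit of the outermost lock. A level-0 lock is a single deterministic edge. Every state has an action leading to an absorbing sink, and unspecified actions also lead there.

Paths are padded with deterministic states so that every state other than the sink occurs at a single step. The horizon then depends only on the number $k$ of levels. Different rows are drawn independently. We write $\tau:=T'+1$.

Some rows are *keyed*. In each source, such a row $x$ draws a uniform key from a set of size $B$. Its transition vector is determined by the key and the *bit* $f_x(\text{key})$. Each choice of the functions $f=(f_x)$ gives a distribution $g_f$ satisfying Assumption 1. We draw all values of $f$ independently from $\mathrm{Bernoulli}(\lambda)$.

An agent that knows $g_f$ obtains the bit by reading the key. In the *masked model*, the bits of $\mathcal M_0$ are replaced by fresh independent $\mathrm{Bernoulli}(\lambda)$ variables.

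**Lemma 1.** *Averaged over $f$, a learner's value exceeds its value in the masked model by at most $\tau HL/B$.*

*Proof.* Condition on the training sources, including their keys and bits. Draw each key of $\mathcal M_0$ when its row is first taken. With probability at least $1-L/B$, it differs from all training keys of that row, and its bit is then a fresh Bernoulli variable. At most $\tau H$ rows are taken and returns lie in $[0,1]$. ∎

In the masked model, the posterior after any interaction is a product over rows, and each row is updated only by its own outcomes. In each proof we show that the average of $J_T^*$ over $f$ is at least $0.9$, while the learner's average value tends to zero. Some $g_f$ then has gap at least $1/2$.

### B.2 Proof of Theorem 1

**Construction.** Choose $k$ so that $a:=2^{k-1}$ satisfies $(2-\gamma)(a+2)<2a-1$. Let $c=\lceil\log(40k)\rceil$ and let $q$ be a large integer. Put

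$$Q=q^a,\qquad T=Qq^2,\qquad q_j=Q^{2^{1-j}}\quad(0\le j\le k).$$

Thus $q_0=Q^2$, $q_{j-1}=q_j^2$ and $q_k=q$. The MDP is a level-$k$ lock. For $j\ge1$, a level-$j$ lock has an entrance, an exit and $cq_j$ leaves.

- For each leaf, an action at the entrance leads to that leaf through a private level-$(j-1)$ lock.
- Each leaf has one designated row. With probability $1/q_j$ over the source, the leaf is *good* and this row leads to the exit. Otherwise it leads to the sink.
- The entrance also has $cQ$ keyed rows, called arms, with keys in $\{0,1\}^q$ and $\lambda=1/Q$. An arm with bit 1 *leaks* with probability $q_j/(2Q)\le1/2$, moving to a uniform leaf. In all other cases an arm moves to the dead-end state $(i,\text{key}_i)$, with $i$ uniform in $[q]$.

By (1), $\kappa\le3$. Moreover $S=O(Q^2)$ and $A=O(Q)$, with constants depending on $k$, so $S,A\le T^2$ for large $q$.

**An agent that knows $g_f$.** The agent pulls each arm of the outermost lock $\lceil2q(\log q+c)\rceil$ times. It picks an arm whose key it has fully read and whose bit is 1. It pulls that arm $2c^2Q$ more times and tests every leaf it reaches. On finding a good leaf, it repeats the procedure inside that leaf's private lock.

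At each level, failure requires one of four events:

- no arm has bit 1;
- the key of the first such arm is not fully read;
- no leaf is good;
- the first good leaf is never reached.

Each has probability at most $e^{-c}$. Here we use that a pull displays a given key coordinate with probability at least $1/(2q)$, and that a bit-1 arm reaches a given leaf with probability $1/(2cQ)$. After $k$ successful levels the agent knows a sure path to the reward. It uses $O(Qq\log q)\le T$ episodes, so $\mathbb E_f[J_T^*]\ge1-4ke^{-c}\ge0.9$.

**The learner.** Work in the masked model. Call a lock *breached* once it has been traversed or one of its own arms has leaked. Let $X_j$ be the expected number of level-$j$ locks breached in $\tau$ episodes. An episode enters at most one lock of each level, so $X_0\le\tau$.

An arm that has never leaked has bit 1 with posterior probability at most $1/Q$. Its next pull therefore leaks with probability at most $q_j/Q^2$.

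Any other breach occurs at the first use of a leaf's row, with that leaf reached through its private lock. Such a use succeeds with conditional probability $1/q_j$. The number of these uses is at most the number of breached level-$(j-1)$ locks. Hence

$$X_j\le\frac{\tau q_j}{Q^2}+\frac{X_{j-1}}{q_j},\qquad\text{and by induction}\qquad X_j\le\frac{(j+1)\tau q_j}{Q^2}.$$

By Lemma 1, the learner's average value is at most

$$(k+1)\tau q^{1-2a}+\tau HL\,2^{-q}.$$

Take $c_0=1/(2a+4)$, so that $L\le e^{\sqrt q}$. Since $T'\le q^{(2-\gamma)(a+2)}$, both terms tend to zero as $q\to\infty$. ∎

### B.3 Proof of Theorem 2

**Construction.** Let $k=2p+2$, $c=\lceil\log(20k^{k+1})\rceil$ and $T=ck^{k+1}q^2$, where $q$ is a large integer. The MDP is a level-$k$ lock. For $j\ge1$, a level-$j$ lock now consists of $k$ *stages* in series. Each stage has an entrance, an exit and $q^{2k}$ leaves.

- For each leaf, an action at the entrance leads to that leaf through a private level-$(j-1)$ lock.
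- One further action, the *lottery*, leads to a uniform leaf.
- Each leaf has one keyed row, with $B=\kappa_0-1$ and $\lambda=q^{-2}$. The row *passes* surely if its bit is 1, and with probability $1/q$ otherwise. On passing, it moves to a state that displays its key and leads to the stage's exit. Otherwise it moves to the sink.

By (1), $\kappa\le\kappa_0$. The bounds on $S$ and $A$ follow from the construction.

**An agent that knows $g_f$.** The agent solves the stages of a lock in order. In each stage it plays the lottery $cq^2$ times and reads the displayed keys. This finds a leaf with bit 1 except with probability $e^{-c}+c^2q^{4-2k}$, where the second term accounts for repeated leaves. It then solves that leaf's private lock, which gives a sure path through the stage.

At most $k+\dots+k^k\le k^{k+1}$ stages are handled. Thus $T$ episodes suffice, and $\mathbb E_f[J_T^*]\ge0.9$ for large $q$.

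**The learner.** Work in the masked model, and reveal a leaf's bit whenever the leaf is reached through its private lock. Stop the process if a lottery draws a leaf that was drawn or reached before. This has probability at most $(\tau H)^2q^{-2k}$. Let $X_j$ be the expected number of distinct level-$j$ locks traversed before stopping. Then $X_0\le\tau H$.

Call a lock *cracked* once a bit-1 leaf in one of its stages has been reached through that leaf's private lock. When a leaf is first reached in this way, its row has been taken at most once. The posterior probability that its bit is 1 is therefore at most

$$\frac{q^{-2}}{q^{-2}+(1-q^{-2})/q}\le\frac1q.$$

So the expected number of cracked level-$j$ locks is at most $X_{j-1}/q$.

A traversal that leaves the lock uncracked passes every stage through either a fresh lottery leaf or a leaf known to have bit 0. Each stage is passed in one of these ways with conditional probability at most $2/q$. There are at most $\tau H$ entries into level-$j$ locks, so

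$$X_j\le\frac{X_{j-1}}q+\tau H\Big(\frac2q\Big)^k,\qquad\text{and hence}\qquad X_k\le3\tau H\Big(\frac2q\Big)^k.$$

By Lemma 1, the learner's average value is at most

$$3\tau H(2/q)^k+(\tau H)^2q^{-2k}+\frac{\tau HL}{\kappa_0-1}.$$

We have $\tau\le T^p+1=O(q^{k-2})$ and $L\le\kappa_0/T^{p+1}$. All three terms tend to zero, uniformly in $\kappa_0$. ∎

### B.4 Proof of Proposition 1

(a) Each source draws a uniform key in $\{0,1\}^T$. Action $i\le T$ pays $\text{key}_i/10$. Among the other $2^T$ actions, only action $f(\text{key})$ pays, with reward 1, where $f$ is a uniformly random function. An agent that knows $f$ reads the key and earns 1.

Except with probability $L2^{-T}$, the new key differs from all training keys. The paying action is then uniform, and the learner finds it with probability at most $\tau2^{-T}$. Its average value is at most $1/10+1/4$.

(b) Split the actions into $T$ blocks of size $5\tau$, and hide one uniformly chosen action in each. In every source, each hidden action independently pays 1 with probability $3/T$. All other rewards are zero. Trying the hidden actions gives $J_T^*\ge1-e^{-3}>0.9$.

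Call a block exposed if its hidden action paid in some training source. At most $3L$ blocks are exposed in expectation, so some exposed block pays in $\mathcal M_0$ with probability at most $9L/T\le1/5$.

Now condition on the training sources, the exposed blocks' new rewards and the learner's randomness. The remaining hidden actions are uniform in their blocks. Until one is pulled, the learner follows a fixed sequence, so it pulls one with probability at most $\tau/(5\tau)$. Its average value is at most $2/5$. ∎

## C Upper Bound Analysis: Overview

Condition on the *design*, meaning the rows that appear in each dataset. This fixes the covered rows. The design is independent of the MDPs, so by Assumption 1 the pools of different rows are independent. A row's first-visit pool is also independent of its second-visit pools, since they use different sources.

For $P_x(z)>0$, let

$$\mu_{x,z}(E):=\frac{\mathbb E[\mathbb 1\{\theta_x\in E\}\,\theta_x(z)]}{P_x(z)}$$

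be the posterior of $\theta_x$ after one outcome $z$. By Assumption 1, the ideal game can be generated as it is played:

- At a new row, draw $r$ from the law of $r_x$ and, independently, $z\sim P_x$.
- At a row seen with $z$, draw $\theta_x\sim\mu_{x,z}$. Then draw $z'$ and all entries of $Y_x$ independently from $\theta_x$.
- At an open row, draw the next state from its $\theta_x$.

Let $\nu_{x,z}$ be the law of the transition vector of the source that one group selects for $(x,z)$, with value $\bot$ if none is selected. The *nominal game* is generated in the same way with $\nu_{x,z}$ in place of $\mu_{x,z}$, and stops with score zero on $\bot$.

Write $v^{\rm id}$ and $v^{\rm nom}$ for a strategy's expected score in the two games, divided by $H$. Any $T$-episode agent is a strategy that ignores the tables. Denote the planner by $\mathsf p$, and put $\beta:=(\kappa+S/N)/G$.

**Lemma 2** (Resampling). *Every strategy satisfies $|v^{\rm id}-v^{\rm nom}|\le D\beta$.*

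**Lemma 3** (Planning). *Every $T$-episode agent $\pi$ satisfies $\mathbb E[v^{\rm nom}(\mathsf p)]\ge v^{\rm nom}(\pi)-\sqrt{2\Lambda/m}$, where the expectation is over the pools.*

**Lemma 4** (Rehearsal). *For any fixed pools, $J(\hat\pi)/H\ge v^{\rm id}(\mathsf p)-THn/R$.*

*Proof of Theorem 3.* The kernels $\nu_{x,z}$ are not random, so Lemma 2 applies to the planner for every realization of the pools. Applying Lemmas 4, 2, 3 and 2 in that order gives

$$\frac{\mathbb E[J(\hat\pi)]}{H}\ge v^{\rm id}(\pi)-\sqrt{\frac{2\Lambda}{m}}-2D\beta-\frac{THn}{R}.$$

The ideal score of $\pi$ equals its evaluation return unless it takes an uncovered row. Averaged over the design, $v^{\rm id}(\pi)$ is therefore at least $J(\pi)/H-\Delta(\pi)$. ∎

## D The HetAdapt Algorithm

### D.1 Proof of Lemma 2

Fix a covered row $x$ and a state $z$ with $p:=P_x(z)>0$. Let $\theta^1,\dots,\theta^G$ be the transition vectors of one group at $x$. Let $w_l$ be the frequency of $z$ in the first $N$ samples of source $l$. Then $\mathbb E[w_l\mid\theta^l]=\theta^l(z)$ and $\mathbb E[w_l^2]\le\mathbb E[\theta_x(z)^2]+p/N$.

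Let $E$ be a measurable set of transition vectors and put $I=\mathbb 1\{\theta^1\in E\}$. With the convention $0/0=0$,

$$\begin{aligned}\nu_{x,z}(E)&=G\,\mathbb E\Big[\frac{Iw_1}{w_1+\dots+w_G}\Big]\ \ge\ G\,\mathbb E\Big[\frac{Iw_1}{w_1+(G-1)p}\Big]\\&\ge\mathbb E\Big[\frac{Iw_1/p}{1+w_1/(Gp)}\Big]\ \ge\ \mu_{x,z}(E)-\frac{\mathbb E[w_1^2]}{Gp^2}.\end{aligned}$$

The first inequality is Jensen's inequality over the other $G-1$ sources. The last uses $1/(1+y)\ge1-y$. Since $\mu_{x,z}$ puts no mass on $\bot$, it follows that

$$\sum_zP_x(z)\,\mathrm{TV}(\mu_{x,z},\nu_{x,z})\le\beta.$$

Now run the two games together. Whenever a new row $x$ yields $z$, draw its two hidden vectors at once from an optimal coupling of $\mu_{x,z}$ and $\nu_{x,z}$. Given the history before that step, they differ with probability at most $\beta$. There are at most $D$ such steps, and the games can be kept identical if all pairs agree. ∎

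### D.2 Proof of Lemma 3

The claim is trivial if $2\Lambda>m$, so assume $\eta=\sqrt{2\Lambda/m}\le1$.

Extend each record with the hidden vectors $\theta_x$ of its open rows. Let $U\in[1,2]$ be the expected value of $1+\eta\cdot\text{score}/H$ when the planner plays the nominal game from an extended record, with the pools held fixed.

A *skeleton* $\sigma$ is an extended record with its tables deleted. Let $\mathbb E_\sigma$ denote expectation over the pools and over independent tables for the open rows, drawn from their vectors $\theta_x$.

**Independence.** At step $h$ of round $t$, call the following data *live*:

- the first-visit pools of new rows;
- the second-visit pools of new and seen rows;
- the lines $Y_x[t',\cdot]$ of an open row at step $h'$, for $(t',h')\ge(t,h)$ in lexicographic order.

By backward induction, $W$, the planner's action and $U$ depend on the pools and tables only through the live data.

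Fix a skeleton $\sigma$ and an action whose row is covered. Let $\xi_1,\dots,\xi_m$ be the stored outcomes used in (2). For a seen row, attach to each outcome the transition vector of the selected source. Under $\mathbb E_\sigma$, these are independent copies of the outcome $\xi$ of this action in the nominal game. For a seen row, this holds because the groups are disjoint and selection does not use the samples that form $(z',Y)$.

Let $Z$ be the live data that remain live after this step. The pool or table line just used is not among them, and a row that becomes open has no live pools. Hence $\xi_1,\dots,\xi_m$ are independent of $Z$.

The values of $W$ and $U$ after the step are functions $w(\xi,Z)$ and $u(\xi,Z)$. For an independent outcome $\xi$, conditionally on the next skeleton $\sigma'$, the pair $(w,u)$ has the law of $(W,U)$ under $\mathbb E_{\sigma'}$.

**The planner's estimate is large.** Put $F(\sigma):=\mathbb E_\sigma[\log W]$. For every action with a covered row, (2) gives

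$$F(\sigma)\ge\mathbb E_\sigma\Big[\frac1m\sum_{i}\log w(\xi_i,Z)\Big]=\mathbb E[F(\sigma')].$$

For an uncovered row, the same inequality reads $F(\sigma)\ge0$. Apply it along the nominal play of $\pi$, and use $\log(1+\eta y)\ge\eta y-\eta^2/2$ for $y\in[0,1]$. With the subscript 0 denoting the initial record,

$$\mathbb E[\log W_0]\ge\eta\,v^{\rm nom}(\pi)-\eta^2/2.\tag{3}$$

**The estimate is reliable.** We show by induction that, when at most $j$ steps remain,

$$\mathbb E_\sigma\big[W^m/U^{m-1}\big]\le2A^j.\tag{4}$$

When the game is over, $W=U\le2$. Otherwise, for an action $a$ with a covered row, put

$$W_a^m:=\prod_iw(\xi_i,Z),\qquad U_a:=\mathbb E_\xi[u(\xi,Z)].$$

Independence and Hölder's inequality give

$$\mathbb E_\sigma\Big[\frac{W_a^m}{U_a^{m-1}}\,\Big|\,Z\Big]=\frac{(\mathbb E_\xi w)^m}{(\mathbb E_\xi u)^{m-1}}\le\mathbb E_\xi\Big[\frac{w^m}{u^{m-1}}\Big].$$

By induction, the right side has expectation at most $2A^{j-1}$. For an uncovered row, $W_a=U_a=1$. The pair $(W,U)$ equals $(W_a,U_a)$ for the planner's action, so summing over all actions proves (4).

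**Conclusion.** Jensen's inequality and (4) give

$$m\,\mathbb E[\log W_0]-(m-1)\,\mathbb E[\log U_0]\le\log(2A^D)\le\Lambda.$$

Also $0\le\log U_0\le\eta\,v^{\rm nom}(\mathsf p)$. Combining these with (3),

$$\mathbb E[v^{\rm nom}(\mathsf p)]\ge v^{\rm nom}(\pi)-\frac\eta2-\frac{\Lambda}{\eta m}=v^{\rm nom}(\pi)-\sqrt{\frac{2\Lambda}{m}}.\qquad∎$$

### D.3 Proof of Lemma 4

For the analysis, let all $R$ episodes of the last round be played. Draw $\mathcal M_0$ and the indices $e_t$. Given $\mathcal M_0$, draw from $\theta_x$ a table $Y_x$ and a state $Z_{t,e,x}$ for every row $x$, round $t$ and episode $e$, all independently.

Generate the real interaction as follows. A transition that is appended to the buffer of $x$ uses the next unread entry of $Y_x$. Any other transition from $x$ in episode $e$ of round $t$ uses $Z_{t,e,x}$. The past determines which case applies, and no variable generates two transitions, so the interaction has the correct law. A full buffer equals $Y_x$.

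On the same probability space, let the planner play the ideal game with tables $Y_x$ and transitions $Z_{t,e_t,x}$. This also has the correct law. Its rounds coincide with the kept episodes until a kept episode is aborted.

Let $F_t$ be the number of aborted episodes in round $t$, with $F_t=0$ after giving up. Each abort adds an entry to an unfilled buffer of a row that appeared in one of the first $T$ kept episodes. There are at most $TH$ such rows, so $\sum_tF_t\le THn$ always holds. Since $e_t$ is independent of the episodes of round $t$,

$$\mathbb P(\text{some kept episode is aborted})\le\sum_t\frac{\mathbb E[F_t]}R\le\frac{THn}R.$$

Outside this event, the evaluation return is at least the ideal score. Both lie in $[0,H]$, which proves the lemma. ∎

### D.4 Proof of Theorem 4

The first three terms in the parentheses of Theorem 3 are each at most $\alpha$. It remains to show $\Delta(\pi^*)\le2\alpha$.

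Put $n':=N+n+1\ge4$, and call a row rare if $d^*(x)<8C^\dagger n'/K$. The probability that $\pi^*$ takes a rare row is at most

$$(T+1)\,SAH\cdot\frac{8C^\dagger n'}{K}\le\alpha.$$

For any other row, Assumption 2 gives $L^\dagger$ sources whose expected count is at least $8n'$. By the Chernoff bound, each has fewer than $n'$ samples with probability at most $e^{-n'}\le1/4$. These events are independent and $L^\dagger/2\ge m(G+1)$. By Hoeffding's inequality, the row is uncovered with probability at most $e^{-L^\dagger/8}$.

The run of $\pi^*$ is independent of the design and takes $D$ rows. These rows therefore contribute at most

$$De^{-L^\dagger/8}\le\frac{8D}{L^\dagger}\le\frac{4D}{mG}\le\alpha.$$

Hence $\mathrm{Gap}_T(\hat\pi)\le5H\alpha=\varepsilon$. Substituting the parameters into $2m(G+1)$ and $(T+1)R$ gives the stated orders. ∎
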